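# Time-In-Range Analyses When the Discharge Hazard Is an Arbitrary Bounded Function of Monitored Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inpatient continuous glucose monitoring (CGM) ends at discharge, and discharge depends on the patient's condition. Existing estimators of mean time in range (TIR) correct for this with weights from a Cox model. We ask what is possible when the discharge hazard is known only to be a bounded measurable function of time and a recorded covariate process. For a continuous baseline covariate, the argument of Robins and Ritov rules out uniformly consistent estimation. We determine exactly which covariate processes suffer from this obstruction. Let the trajectory law be unknown within a bounded likelihood ratio of any reference law under which TIR remains uncertain until the end of the time window. Then uniformly consistent estimation is possible if and only if the times that the covariate spends in all time-varying ranges form a totally bounded family. It suffices that covariate values at two distinct times have a joint density. This criterion follows from finite-sample upper and lower bounds that hold for arbitrary processes. For covariates that are read $K$ times and have roughness indices summing to $Q$, we show under explicit regularity conditions that the minimax error with $n$ patients has exact order $n^{-1/2}+n^{-1/(1+Q)}+K^{-1/2}$. An explicit estimator attains this rate, and it gives valid confidence intervals when $Q<1$ and $K/n\to\infty$. We assume neither smoothness of the hazard nor a Markov property.

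## 1. Introduction

Time in range (TIR), the fraction of a time window during which glucose lies in a target range, is a standard endpoint in studies of continuous glucose monitoring (CGM). In hospital, many patients leave before the window ends, and those with good glycemic control may leave earlier. Yu, Umpierrez and Peng (2024) showed that averaging the observed proportions in range can then be seriously biased. They wrote mean TIR as a time integral of cross-sectional probabilities and estimated these by inverse probability of censoring weighting (Robins and Rotnitzky, 1992). Their estimator also underlies a recent method for predicting TIR (Yu, Umpierrez and Peng, 2026).

The validity of this approach rests on a correct semiparametric model for discharge, such as the Cox model. Yet discharge follows clinical thresholds, ward schedules and local habits, so its hazard need not be log-linear or even continuous. Yu et al. (2024) examined one kind of misspecification by simulation. The underlying question is whether mean TIR can be learned when the form of the hazard is left unspecified.

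Existing theory suggests a negative answer. Robins and Ritov (1997) proved that no estimator of a mean is uniformly consistent when missingness depends in an unrestricted way on a continuous baseline covariate, even under strict positivity. Positive results therefore restrict the nuisance functions. Examples include Hölder smoothness (Robins et al., 2009, 2017; Newey and Robins, 2018), smooth or additive marker-dependent hazards (Nielsen and Linton, 1995; Ryalen, Stensrud and Røysland, 2019), and convergence rates for nuisance estimators (Rytgaard, Gerds and van der Laan, 2022). These results do not say which covariate *processes* are subject to the Robins–Ritov obstruction.

In this work, we answer that question. The weights depend on the hazard only through its integral along the covariate path, and this integral is itself a weighted time in range. The difficulty of the problem is thus governed by the family of all times in range of the covariate. For hazards that are bounded measurable functions of time and the current covariate value, we obtain three results.

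First, over a bounded likelihood ratio neighborhood of any trajectory law, we bound the minimax risk above and below by an approximation modulus of this family. If TIR remains uncertain until the end of the window, this gives a necessary and sufficient condition for uniform consistency. Second, under density, roughness and nondegeneracy conditions, we find the exact minimax rate jointly in the number of patients and the number of readings. Third, we give an explicit estimator that attains this rate. For sufficiently rough and frequently read covariates, it supports root-$n$ confidence intervals.

Several ideas come from earlier work. The smoothing effect of integration along an irregular path is classical (Berman, 1969; Geman and Horowitz, 1980) and underlies regularization by noise (Catellier and Gubinelli, 2016). Our bias correction adapts the second-order U-statistics of Robins et al. (2017) and the sample splitting of Newey and Robins (2018). Our lower bound combines a parametrization in the spirit of Robins et al. (2009) with a second-order information inequality (Bhattacharyya, 1946), Gaussian interpolation (Price, 1958), and the self-bounding step in the Gaussian proof of Grothendieck's inequality (see Vershynin, 2018).

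Section 2 gives the model and the estimator. Section 3 states the theory, Section 4 gives examples, and Section 5 discusses limitations. All proofs are in Appendix A.

## 2. The Proposed Method

### 2.1 Data and notation

Rescale the time window to $[0,1]$. For a glucose trajectory $Y(\cdot)$ and a target range $G$, write
$$W=\int_0^1 I\{Y(t)\in G\}\,dt,\qquad \mu_W=E(W)=\int_0^1p_G(t)\,dt,\qquad p_G(t)=\Pr\{Y(t)\in G\}.$$
Let $Z(t)$ be a covariate with values in a Polish space $\mathcal Z$. It may contain summaries of the history before $t$. All paths are right continuous with left limits.

Let $\delta^*(t)$ indicate that the sensor is working, and let $C$ be the discharge time. Put $R(t)=I(C\ge t)$, $N(t)=I(C\le t)$ and $\delta(t)=\delta^*(t)R(t)$. We observe $n$ independent copies of
$$\{C\wedge1,\ \delta(t),\ \delta(t)Y(t),\ Z(t):\ t\le C\wedge 1\}.$$
For a fixed known constant $B\ge2$, we assume:

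**(M1)** For each $t$, $\delta^*(t)$ is independent of $Y(t)$, and $q(t)=E\{\delta^*(t)\}\ge1/B$.

**(M2)** $\Pr\{C>t\mid Y(\cdot),Z(\cdot),\delta^*(\cdot)\}=e^{-\Lambda(t)}$, where $\Lambda(t)=\int_0^t\lambda\{u,Z(u)\}\,du$ for some measurable $\lambda$ with $0\le\lambda\le B$.

Assumption (M2) is the usual missing-at-random condition for weighting with time-dependent covariates, with the Cox form removed. The two assumptions give
$$E\{\delta(t)e^{\Lambda(t)}\}=q(t),\qquad E[\delta(t)e^{\Lambda(t)}I\{Y(t)\in G\}]=q(t)p_G(t).\tag{1}$$

For a function $g(t,z)$, define
$$T_tg=\int_0^t g\{u,Z(u)\}\,du,\qquad T=T_1,$$
so that $\Lambda(t)=T_t\lambda$. In integrals over time, we abbreviate $g\{t,Z(t)\}$ to $g$. Let $M(t)=N(t)-\int_0^tR\lambda\,du$. The notation $x\lesssim y$ means that $x\le cy$ for a constant $c$ depending only on $B$, unless stated otherwise.

### 2.2 Estimation of Mean TIR

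For the explicit estimator, take $\mathcal Z=[0,1]^d$ and an orthonormal basis $e_1,e_2,\ldots$ of $L^2([0,1]^d)$. Let $\Pi_k(z,z')=\sum_{l\le k}e_l(z)e_l(z')$. We also write $\Pi_k$ for the corresponding projection, acting in $z$ for each $t$. Write $[x]_a^b$ for $x$ truncated to $[a,b]$.

Suppose for simplicity that $n\ge10$ is a multiple of five, and split the sample into five equal folds. Let $\mathbb E_l$ denote the average over subjects $i$ in fold $l$.

*Step 1.* Estimate the covariate density among patients still in hospital by
$$\hat f(t,z)=\big[\mathbb E_1R_i(t)\Pi_k\{z,Z_i(t)\}\big]_{e^{-B}/B}^{B}.$$

*Step 2.* For a subject $j$ outside the first two folds, estimate the cumulative hazard by
$$\hat\Lambda_j(t)=\left[\mathbb E_2\int_0^t\frac{\Pi_k\{Z_j(u),Z_i(u)\}}{\hat f\{u,Z_i(u)\}}\,dN_i(u)\right]_0^B.$$

*Step 3.* Insert these weights into a truncated version of the ratio estimator of Yu et al. (2024):
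$$\hat q(t)=\big[\mathbb E_3\delta_i(t)e^{\hat\Lambda_i(t)}\big]_{1/B}^1,\qquad \hat p(t)=\big[\mathbb E_3\delta_i(t)e^{\hat\Lambda_i(t)}I\{Y_i(t)\in G\}/\hat q(t)\big]_0^1.$$
Form the weighted residuals
$$\zeta_j(t)=\delta_j(t)e^{\hat\Lambda_j(t)}\,\frac{I\{Y_j(t)\in G\}-\hat p(t)}{\hat q(t)},\qquad \Psi_j(t)=\int_t^1\zeta_j(u)\,du.$$

*Step 4.* Regress the future residual on the current covariate:
$$\hat a(t,z)=\big[\mathbb E_4\Psi_i(t)\Pi_k\{z,Z_i(t)\}/\hat f(t,z)\big]_{-Be^B}^{Be^B}.$$

*Step 5.* Let $\bar U$ be the average, over ordered pairs $i\ne j$ in fold 5, of
$$U_{ij}=\int_0^1\frac{\Pi_{k^2}\{Z_i(t),Z_j(t)\}}{\hat f\{t,Z_i(t)\}}\big[\Psi_j(t)-\hat a\{t,Z_i(t)\}R_j(t)\big]\,dN_i(t).$$
Compute
$$\int_0^1\hat p\,dt+\mathbb E_5\Big\{\int_0^1\zeta_i(1-\hat\Lambda_i)\,dt+\int_0^1\hat a\,dN_i\Big\}+\bar U.\tag{2}$$

The proposed estimator $\hat\mu_W$ is the average of (2) over the five cyclic rotations of the folds. Its variance is estimated by $\hat\sigma^2/n$, where $\hat\sigma^2$ is the positive part of the corresponding average of $\mathbb E_5\{\Psi_i(0)^2-\int\hat a^2dN_i\}$. Only observed data are needed, because $R_j$, $\zeta_j$ and $\Psi_j$ vanish after $C_j$.

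*Remark 1.* Formula (2) comes from the expansion $e^{\Lambda}\approx e^{\hat\Lambda}(1-\hat\Lambda+\Lambda)$. The terms involving $\hat a$ and $\bar U$ estimate the part that is linear in $\Lambda$. The term $\bar U$ compares each discharged patient with those who stayed, using $k^2$ basis functions rather than $k$. The hazard itself is never estimated.

## 3. Asymptotic Theory and Inference

### 3.1 Arbitrary covariate processes

Let $P_0$ be any law for $(Y,Z)$, with expectation $E_0$. Let $\mathcal P(P_0)$ contain all laws satisfying (M1)–(M2) under which $(Y,Z)$ has a density between $1/B$ and $B$ with respect to $P_0$. This density may depend on the whole trajectory in any way. The minimax risk, over possibly randomized estimators, is
$$\mathcal R_n=\inf_{\tilde\mu}\ \sup_{\mathcal P(P_0)}E|\tilde\mu-\mu_W|.$$

Define a probability measure $\nu$ on $[0,1]\times\mathcal Z$ by $\int g\,d\nu=E_0(Tg)$. For a random function $\kappa(t,z)$, put $\|\kappa\|_0^2=E_0\int\kappa^2d\nu$. Let $\mathcal G_s$ contain the measurable functions with $|g|\le1$ that vanish for $t>s$. Our modulus is
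$$\omega_s(y)=\inf_\kappa\Big\{y\|\kappa\|_0+\sup_{g\in\mathcal G_s}E_0\Big|Tg-\int\kappa g\,d\nu\Big|\Big\},\qquad 0<y\le1,\tag{3}$$
where $\kappa$ ranges over random functions determined by the path of $Z$. It measures how well one approximate occupation density reproduces all times in range, with a penalty on the size of that density.

Finally, let $\mathcal F_s=\sigma\{Y(t),Z(t):t\le s\}$. Then $V_s=\mathrm{var}_0(W\mid\mathcal F_s)$ is the uncertainty about TIR that remains at time $s$.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every $P_0$, $n\ge1$, $s\in(0,1)$ and $\gamma>0$,*
$$c\,\gamma\,\{\omega_s(n^{-1})-P_0(V_s<\gamma)\}\ \le\ \mathcal R_n\ \lesssim\ \omega_1(n^{-1/2}).$$

A Borel set $\mathsf G\subset[0,1]\times\mathcal Z$ is a time-varying range for the covariate. The time spent in it is $W(\mathsf G)=\int_0^1I[\{t,Z(t)\}\in\mathsf G]\,dt$. Let $\mathcal W$ be the family of all these random variables.

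**Theorem 2.**

*(a) If $\mathcal W$ is totally bounded in $L^1(P_0)$, then $\mathcal R_n\to0$.*

*(b) If $\mathcal W$ is not totally bounded, and $V_s>0$ almost surely for every $s<1$, then $\inf_n\mathcal R_n>0$.*

*(c) The family $\mathcal W$ is totally bounded if, for almost every $(t,t')$, the $P_0$-law of $\{Z(t),Z(t')\}$ is absolutely continuous with respect to the product of its marginals.*

### 3.2 Exact rates and inference

Return to $\mathcal Z=[0,1]^d$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(dt\,dz)$. Let $K\in\{1,2,\ldots,\infty\}$ and $Q>0$. We use the following regularity conditions.

**(C1)** For each $t$, $Z(t)$ has a density between $1/B$ and $B$.

**(C2)** For all $k\ge1$ and $g\in L^2(dt\,dz)$,
$$E\{T(g-\Pi_kg)\}^2\le B(k^{-1/Q}+K^{-1})\|g\|^2.$$

**(C3)** (i) $Z$ is constant on each interval $[i/K,(i+1)/K)$, and its coordinates satisfy $E|Z^{(j)}(t)-Z^{(j)}(t')|\le B|t-t'|^{H_j}$ at the grid points. Here $H_j\in(0,1]$ and $\sum_jH_j=Q$. If $K=\infty$, constancy is dropped and every time is a grid point. (ii) $E(V_{1/2})\ge1/B$.

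Condition (C2) says that the path fluctuates enough to average out rapid oscillations in $z$. Condition (C3)(i) says that it does not fluctuate faster than this. Neither restricts the hazard, and Section 4 verifies both in examples.

To state the limit theory, define
$$\zeta_0(t)=\delta(t)e^{\Lambda(t)}\frac{I\{Y(t)\in G\}-p_G(t)}{q(t)},\qquad\Psi_0(t)=\int_t^1\zeta_0\,du,$$
$$a_0(t,z)=E\{\Psi_0(t)\mid Z(t)=z,\,C\ge t\},\qquad \phi=\Psi_0(0)+\int_0^1a_0\,dM,\qquad\sigma^2=E(\phi^2).$$

**Theorem 3.** *Assume (M1)–(M2) and (C1)–(C2). For $1\le k\le n$, put $r=k^{-1/Q}+k/n+K^{-1/2}$. Then*
$$E\Big|\hat\mu_W-\mu_W-\frac1n\sum_{i=1}^n\phi_i\Big|\lesssim r,\qquad E|\hat\sigma^2-\sigma^2|\lesssim r^{1/2}.\tag{4}$$

*(a) With $k=\lceil n^{Q/(1+Q)}\rceil$, we have $E|\hat\mu_W-\mu_W|\lesssim n^{-1/2}+n^{-1/(1+Q)}+K^{-1/2}$.*

*(b) Suppose that $Q<1$ is fixed, $K/n\to\infty$ and $k=\lceil n^{1/2}/\log n\rceil$. Then $n^{1/2}(\hat\mu_W-\mu_W)/\hat\sigma\to_dN(0,1)$, uniformly over the laws that satisfy the assumptions and have $\sigma$ bounded away from zero.*

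**Theorem 4.** *If $P_0$ satisfies (C1)–(C3), then*
$$\mathcal R_n\asymp n^{-1/2}+n^{-1/(1+Q)}+K^{-1/2},$$
*with constants depending only on $B$ and $d$. The lower bound does not require (C2).*

Under these conditions and for fixed $Q$, root-$n$ estimation is possible exactly when $Q\le1$ and $K$ is at least of order $n$. With $K$ fixed, no number of patients brings the error below order $K^{-1/2}$. Frequent monitoring thus does the job usually assigned to a model for discharge.

Theorem 3(b) justifies the interval $\hat\mu_W\pm1.96\,\hat\sigma/n^{1/2}$, and its choice of $k$ does not involve $Q$. Applied to independent groups, it also justifies the Wald test for equality of mean TIRs, with a separate unrestricted hazard in each group.

*Remark 2.* In Section A.4 we show that, for every bounded $g(t,z)$,
$$\mathrm{var}\Big\{\Psi_0(0)+\int g\,dM\Big\}=\sigma^2+E\int(g-a_0)^2dN.\tag{5}$$
The ratio estimator with known weights has an influence function of this form with $g=0$. Weights from a correct Cox model give another $g$, by the usual expansions of the partial likelihood and Breslow estimators (Andersen and Gill, 1982). In the setting of Theorem 3(b), dropping the Cox model therefore does not increase the asymptotic variance. This is an instance of the known gain from estimating weights in a larger model (Robins and Rotnitzky, 1992).

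## 4. Examples

### 4.1 Baseline covariates and Gaussian trajectories

Suppose that one coordinate of $Z$ is a continuously distributed baseline variable. Then $\mathcal W$ contains the indicators of all events determined by that variable, so it is not totally bounded. Theorem 2(b) recovers the Robins–Ritov phenomenon.

Now suppose that $Z$ is a Gaussian process in any finite dimension, recorded in continuous time. If $\{Z(t),Z(t')\}$ is nonsingular for almost every pair of times, Theorem 2 gives $\mathcal R_n\to0$. This covers, for instance, the periodic-kernel process from which Yu et al. (2024) sampled their simulated glucose readings.

### 4.2 Rough trajectories with arbitrary trends

Let $X^{(1)},\ldots,X^{(d)}$ be independent continuous Gaussian processes satisfying
$$\mathrm{var}\{X^{(j)}(t)-X^{(j)}(t')\}\ge c_0|t-t'|^{2H_j},\qquad c_0>0,\quad H_j\in(0,1].$$
Let $S(\cdot)$ be any $\mathbb R^d$-valued process, representing trends, meals and patient effects. Let $X_0$ be uniform on $[0,2]^d$, and assume that $X$, $S$ and $X_0$ are independent.

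Let $F$ map each coordinate to its distance from the nearest even integer, which reflects the path into $[0,1]^d$. Set
$$Z(t)=F\{X_0+S(t_K)+X(t_K)\},\qquad t_K=\lfloor Kt\rfloor/K,\quad t_\infty=t.$$
Use the normalized cosine basis $\prod_j\cos(\pi m_jz_j)$, ordered by $|m|_H=\max_j|m_j|^{1/H_j}$.

**Proposition 1.** *This process satisfies (C1)–(C2) with $Q=\sum_jH_j$, for a constant $B$ that does not depend on $K$ or $S$. Suppose further that the $X^{(j)}$ are fractional Brownian motions with indices $H_j<1$, that $S=0$ and $Y=Z^{(1)}$, and that $G=[g_1,g_2]$ with $0<g_1<g_2<1$. Then (C3) also holds, with one constant $B$, for all sufficiently large $K\le\infty$.*

Conditions (C1)–(C2) survive any change of measure bounded above and below. For a single continuously recorded marker of this kind, Theorem 3 gives the root-$n$ rate for every $H_1\le1$, and confidence intervals when $H_1<1$. For $d$ reflected Brownian markers with $K=\infty$, the minimax rate over $\mathcal P(P_0)$ is $n^{-1/2}$ when $d\le2$ and $n^{-2/(d+2)}$ when $d\ge2$.

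## 5. Remarks

Whether a model for discharge is needed depends on how the covariates move. A continuous baseline covariate forces some restriction on the model, whereas a fluctuating, frequently recorded covariate may force none. When there are no sensor gaps, the proofs of Theorems 1 and 2 use only that $W$ is a function of the trajectory with values in $[0,1]$. They therefore apply to other bounded endpoints.

The results have several limitations. The hazard must be bounded, and $Z$ must be recorded throughout the stay, including during sensor gaps. The estimator behind Theorem 1 uses $P_0$, although the estimator of Section 2.2 does not. The two bounds in Theorem 1 need not have the same order, and we prove exact rates only under (C1)–(C3). We do not claim semiparametric efficiency, since augmentation with the full history may lower the variance further. Finally, we have not studied numerical performance.

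## Appendix A. Proofs

### A.1 A general lower bound

Fix $s\in(0,1)$, and write $V=V_s$ and $D=W-E_0(W\mid\mathcal F_s)$. Call $\Gamma(t,z)=v\cdot u(t,z)$ a *unit kernel* if $u$ is a measurable map into the unit ball of a separable Hilbert space and $v$ is an $\mathcal F_s$-measurable random element of that ball. Define
$$L(\Gamma)=E_0(V\,T_s\Gamma),\qquad L^*=\sup\{L(\Gamma):\ \Gamma\text{ a unit kernel},\ \|\Gamma\|_0\le1/n\}.$$
By scaling and a change of sign, every unit kernel with $\|\Gamma\|_0\le2/n$ satisfies $|L(\Gamma)|\le2L^*$.

**Lemma 1.** *$\mathcal R_n\ge cL^*$ for an absolute constant $c>0$.*

*Proof.* All constants in this proof are absolute. Assume $L^*>0$. By projection and dominated convergence, there is a unit kernel with $u,v\in\mathbb R^m$, for some finite $m$, such that $L(\Gamma)\ge L^*/2$ and $\|\Gamma\|_0\le2/n$.

*A submodel.* Let $h=1/48$ and $\delta^*\equiv1$. For $\theta,\theta'\in\mathbb R^m$, set
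$$\lambda_\theta=h\{2+\sin(h\,u\cdot\theta)\}I(t\le s),\qquad \frac{dP}{dP_0}=1+hD\,e^{\Lambda_\theta(s)}\sin(h\,v\cdot\theta').$$
Since $E_0(D\mid\mathcal F_s)=0$, $P$ is a probability law that agrees with $P_0$ on $\mathcal F_s$. Its density lies in $[1/2,2]$, so the submodel is contained in $\mathcal P(P_0)$. The target is
$$\mu(\theta,\theta')=E_0W+hE_0\{Ve^{\Lambda_\theta(s)}\sin(h\,v\cdot\theta')\}.\tag{6}$$

For records with $C=t\le s$, take as dominating measure $dt$ times the $P_0$-law of the path stopped at $t$. For complete records, take $P_0$. The density of one record is then
$$p=\begin{cases}\lambda_\theta\{C,Z(C)\}\,e^{-\Lambda_\theta(C)},&C\le s,\\ e^{-\Lambda_\theta(s)}+hD\sin(h\,v\cdot\theta'),&\text{otherwise.}\end{cases}$$
It is bounded above and away from zero, and has bounded derivatives in the parameters. It is also a function of $\theta$ plus a function of $\theta'$. Hence $\mathcal Dp=0$, where $\mathcal D=\sum_l\partial^2/\partial\theta_l\partial\theta'_l$.

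Let $\dot\ell$ and $\dot\ell'$ be the scores for $\theta$ and $\theta'$, with covariance matrices $J$ and $J'$. Differentiating $p$ and applying the Cauchy–Schwarz inequality gives, for $x\in\mathbb R^m$,
$$x^\top Jx\lesssim\int(u\cdot x)^2d\nu,\qquad x^\top J'x\lesssim E_0(v\cdot x)^2.$$
For two independent records, it follows that
$$E(\dot\ell_1\cdot\dot\ell_2')^2=\mathrm{tr}(JJ')\lesssim\mathrm{tr}\Big\{\int uu^\top d\nu\ E_0(vv^\top)\Big\}=\|\Gamma\|_0^2\le4/n^2.\tag{7}$$

*An information inequality.* Suppose that an estimator based on $n$ records has mean absolute error at most $\epsilon$ throughout $\mathcal P(P_0)$. Let $\tilde\mu$ be the median of five independent copies, truncated to $[0,1]$. Then $\Pr(|\tilde\mu-\mu|>x)\le10(\epsilon/x)^3$, so $E(\tilde\mu-\mu)^2\lesssim\epsilon^2$.

Because $\mathcal Dp=0$, the likelihood of the $5n$ records satisfies
$$\mathcal D\prod_ip_i=\Big(\prod_ip_i\Big)\,\Xi,\qquad\Xi=\sum_{i\ne j}\dot\ell_i\cdot\dot\ell'_j.$$
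The scores are centered. Thus $E\Xi=0$, and two terms of $\Xi$ are uncorrelated unless they involve the same pair of records. By (7), $E\Xi^2\lesssim1$. Therefore
$$|\mathcal DE\tilde\mu|=|E\{(\tilde\mu-\mu)\Xi\}|\lesssim\epsilon.$$

Let $\mathsf E_\rho$ denote expectation over jointly Gaussian standard normal vectors $\theta,\theta'$ with cross-covariance $\rho I$. Gaussian integration by parts (Price, 1958) gives $(d/d\rho)\mathsf E_\rho b=\mathsf E_\rho\mathcal Db$ for smooth $b$ with bounded derivatives. Apply this to the bias $b=E\tilde\mu-\mu$, which satisfies $|b|\lesssim\epsilon$. We obtain
$$\int_0^1\mathsf E_\rho\mathcal D\mu\,d\rho\lesssim\epsilon.\tag{8}$$

*The left side of (8).* By (6), $\mathcal D\mu=h^4L(\alpha\beta\Gamma)$, where
$$\alpha=e^{\Lambda_\theta(s)}\cos(h\,v\cdot\theta'),\qquad\beta(t,z)=\cos\{h\,u(t,z)\cdot\theta\}.$$
Regard $\alpha$ and $\beta(t,z)$ as elements of the Hilbert space $L^2(\mathsf E_\rho)$. Since $\Lambda_\theta(s)\le3h$ and $|1-\cos x|\le|x|$, the norms of $\alpha-1$, $\beta-1$ and $\beta$ are at most $5h$, $h$ and $1$. Now
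$$\mathsf E_\rho(\alpha\beta)\,\Gamma=\Gamma+\{v\otimes(\alpha-1)\}\cdot(u\otimes\beta)+(v\otimes1)\cdot\{u\otimes(\beta-1)\}.$$
The last two terms are $5h$ and $h$ times unit kernels that are bounded pointwise by $|\Gamma|$. Hence
$$\mathsf E_\rho\mathcal D\mu\ge h^4\{L^*/2-(5h+h)2L^*\}=h^4L^*/4.$$
Together with (8), this gives $L^*\lesssim\epsilon$. ∎

### A.2 Proof of Theorem 1

*Lower bound.* Put $y=1/n$. Let $\mathcal K$ contain the $\kappa$ that are determined by $\{Z(t):t\le s\}$ and satisfy $\|\kappa\|_0\le1/y$. This set is convex and weakly compact. Let $\mathcal C$ be the convex hull of the products $\xi g$, where $g\in\mathcal G_s$ and $\xi$ is a function of $\{Z(t):t\le s\}$ with $|\xi|\le1$. Each element $\sum_l\pi_l\xi_lg_l$ of $\mathcal C$ is a unit kernel, with $v=(\pi_l^{1/2}\xi_l)_l$ and $u=(\pi_l^{1/2}g_l)_l$.

The minimax theorem of Fan (1953) permits exchanging a minimum over a compact convex set with a supremum over a convex set. It requires the objective to be convex and lower semicontinuous in the first variable and concave in the second. Therefore
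$$\begin{aligned}\omega_s(y)&\le\min_{\kappa\in\mathcal K}\sup_{\Gamma\in\mathcal C}\Big\{y\|\kappa\|_0+E_0T\Gamma-E_0\int\kappa\Gamma\,d\nu\Big\}\\&=\sup_{\Gamma\in\mathcal C}\big\{E_0T\Gamma-y^{-1}(\|\Gamma\|_0-y)_+\big\}.\end{aligned}$$
Since $|T\Gamma|\le1$ and $0\in\mathcal C$, the last supremum can be restricted to $\|\Gamma\|_0\le2y$.

For such a $\Gamma$, let $\Gamma'=\gamma\Gamma/(2V)$ on $\{V\ge\gamma\}$, and let $\Gamma'=0$ elsewhere. This is a unit kernel with $\|\Gamma'\|_0\le1/n$, and
$$L(\Gamma')\ge(\gamma/2)\{E_0T\Gamma-P_0(V<\gamma)\}.$$
Taking the supremum over $\Gamma$ and applying Lemma 1 proves the lower bound.

*Upper bound.* Put $\epsilon=\omega_1(n^{-1/2})$. Taking $g\equiv1$ in (3) shows that $\epsilon\ge n^{-1/2}$, so we may assume $n\ge3$. Choose $\kappa$ for which the expression in braces in (3) is at most $2\epsilon$. Split the sample into three nearly equal folds.

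Define $f$ by $\int gf\,d\nu=E\int gR\,dt$. Then $e^{-B}/B\le f\le B$ and $E\int g\,dN=\int g\lambda f\,d\nu$.

In the first fold, complete each covariate path beyond discharge by a draw from its $P_0$-conditional law given the observed part. The completed path and $C\wedge1$ have a joint density at most $B^2$. The dominating measure here is the $P_0$-law of $Z$ times the sum of Lebesgue measure and a unit mass at 1.

Let $\tilde f(t,z)$ be the fold average of $\kappa_i(t,z)I(t\le C_i)$, where $\kappa_i$ is computed from the completed path. For $|g|\le1$, the density bound gives
$$\Big|\int g(E\tilde f-f)\,d\nu\Big|\le E\Big|\int\kappa gI_{[0,C]}\,d\nu-T(gI_{[0,C]})\Big|\lesssim\epsilon.$$
Moreover, $\int\mathrm{var}(\tilde f)\,d\nu\lesssim\|\kappa\|_0^2/n\lesssim\epsilon^2$. Truncating $\tilde f$ to $[e^{-B}/B,B]$ thus gives an estimator $\check f$ with $E\int|\check f-f|\,d\nu\lesssim\epsilon$.

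For a new complete path with kernel $\kappa$, let $\check\Lambda$ be the second-fold average of $\int(\kappa/\check f)\{t,Z_i(t)\}\,dN_i(t)$, truncated to $[0,B]$. Given the first fold and the new path, the untruncated average has mean $\int\kappa\lambda f/\check f\,d\nu$ and variance $\lesssim n^{-1}\int\kappa^2d\nu$. The function $\lambda f/\check f$ is bounded, so
$$E|\check\Lambda-\Lambda(1)|\lesssim\epsilon+E|T(\lambda f/\check f-\lambda)|\lesssim\epsilon.$$

The identities (1) remain true with $\delta(t)e^{\Lambda(t)}$ replaced by $\delta^*(t)I(C\ge1)e^{\Lambda(1)}$. Third-fold averages using $\check\Lambda$ therefore estimate $q(t)$ and $q(t)p_G(t)$ with mean absolute error $\lesssim\epsilon$, uniformly in $t$. Truncating the first estimate to $[1/B,1]$, dividing, and integrating over $t$ gives the upper bound. ∎

### A.3 Proof of Theorem 2

Every measurable function with values in $[0,1]$ is a uniform limit of convex combinations of indicators. Hence $\mathcal W$ is totally bounded if and only if $T\mathcal G_1$ is. We claim that this is equivalent to $\omega_1(0+)=0$.

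If $\|\kappa\|_0<\infty$, the map $g\mapsto\int\kappa g\,d\nu$ is Hilbert–Schmidt, so the image of $\mathcal G_1$ is totally bounded. If $\omega_1(0+)=0$, such images approximate $T\mathcal G_1$ uniformly, and $T\mathcal G_1$ is totally bounded.

Conversely, take a finite $\epsilon$-net of $T\mathcal G_1$. Choose a finite $\sigma$-field $\mathcal A\subset\sigma(Z)$ such that conditioning on $\mathcal A$ moves each net point by at most $\epsilon$ in $L^1$. Then $E_0|Tg-E_0(Tg\mid\mathcal A)|\le3\epsilon$ for all $g\in\mathcal G_1$. By the Radon–Nikodym theorem, $E_0(Tg\mid\mathcal A)=\int\kappa g\,d\nu$ for a bounded $\kappa$. Thus $\omega_1(0+)\le3\epsilon$, which proves the claim.

Part (a) now follows from Theorem 1.

For (b), note that $\omega_1\le\omega_s+1-s$. Hence $\omega_s(0+)>0$ for some $s<1$. Choose $\gamma>0$ with $P_0(V_s<\gamma)\le\omega_s(0+)/2$ and apply Theorem 1.

For (c), the assumption provides $\psi\in L^1(\nu\otimes\nu)$ such that
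$$E_0(Tg)^2=\iint\psi(x,x')g(x)g(x')\,d\nu(x)\,d\nu(x')$$
for bounded $g$. Every sequence in $\mathcal G_1$ has a subsequence $g_l$ with a weak-star limit $g$ in $L^\infty(\nu)$. Approximating $\psi$ in $L^1$ by finite sums of product functions shows that $E_0\{T(g_l-g)\}^2\to0$. Thus $T\mathcal G_1$ is totally bounded. ∎

### A.4 Proof of Theorem 3

It suffices to treat one rotation of the folds. Let $f(t,\cdot)$ now be the Lebesgue density of $Z(t)$ on the event $\{C\ge t\}$. Then $e^{-B}/B\le f\le B$ and $E\int g\,dN=\langle g,\lambda f\rangle$.

Write $E'$ for expectation over new subjects given folds 1–4. Define
$$a(t,z)=E'\{\Psi(t)\mid Z(t)=z,\ C\ge t\},\qquad w=\lambda f/\hat f,\qquad\epsilon_l^2=B(l^{-1/Q}+K^{-1}).$$
The quantities $\zeta$, $\Psi$ and $a$ are bounded by $Be^B$, and $w\lesssim1$. Also $\epsilon_k^2\lesssim r$, $\epsilon_{k^2}\lesssim r$ and $1/n\le r\le3$.

*Approximation of $f$ and $af$.* Since $\Pi_l$ commutes with multiplication by $I_{[0,t]}$, condition (C2) also holds with $T_t$ in place of $T$.

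Consider a process $\xi_1+\int_t^1\xi(u)\,du$, where $\xi_1$ and $\xi(\cdot)$ are random and bounded in terms of $B$. Let $\chi(t,z)$ be its conditional mean given $Z(t)=z$, multiplied by the density of $Z(t)$. For $g=\chi-\Pi_l\chi$, Fubini's theorem gives
$$\|g\|^2=\langle\chi,g\rangle=E\Big\{\xi_1Tg+\int_0^1\xi(u)T_ug\,du\Big\}\lesssim\epsilon_l\|g\|.$$
Apply this to $e^{-\Lambda(t)}=e^{-\Lambda(1)}+\int_t^1\lambda e^{-\Lambda}du$ and, given folds 1–3, to $\Psi(t)$. We obtain
$$\|f-\Pi_lf\|+\|af-\Pi_l(af)\|\lesssim\epsilon_l.\tag{9}$$

*The preliminary estimators.* By (C1), the series averages in Steps 1 and 4 have integrated variance $\lesssim k/n$. Truncation cannot increase their errors, so (9) gives
$$E\|\hat f-f\|^2+E\|\hat a-a\|^2\lesssim r.\tag{10}$$

Given fold 1 and a new path, the untruncated $\hat\Lambda(t)$ has mean $T_t\Pi_kw$. Its variance is $\lesssim n^{-1}\int\Pi_k\{Z(u),Z(u)\}\,du$, which has expectation $\lesssim k/n$. Furthermore,
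$$T_t\Pi_kw-\Lambda(t)=T_t(\Pi_kw-w)+T_t(w-\lambda),\qquad\|w-\lambda\|\lesssim\|\hat f-f\|.$$
Using (C1), (C2) and (10), and then (1), we find that uniformly in $t$,
$$E\{\hat\Lambda(t)-\Lambda(t)\}^2+E\{\hat q(t)-q(t)\}^2+E\{\hat p(t)-p_G(t)\}^2\lesssim r.\tag{11}$$

*The conditional bias.* By (9),
$$\begin{aligned}E'U_{12}&=\langle w,\ \Pi_{k^2}(af)-\hat a\,\Pi_{k^2}f\rangle\\&=\langle\lambda f,a-\hat a\rangle+O\big(r+\|\hat f-f\|\,\|\hat a-a\|\big).\end{aligned}$$
We also have $E'\int\hat a\,dN=\langle\lambda f,\hat a\rangle$ and
$$\langle\lambda f,a\rangle=E'\int\lambda\Psi\,dt=E'\int\zeta\Lambda\,dt.$$
Up to an error of mean absolute size $O(r)$, the conditional mean of (2) is therefore
$$\int\hat p\,dt+E'\int\zeta(1+\Lambda-\hat\Lambda)\,dt.$$
By (11), replacing $1+\Lambda-\hat\Lambda$ by $e^{\Lambda-\hat\Lambda}$ costs another $O(r)$. By (1), the resulting expression equals
$$\int\hat p\,dt+\int\frac q{\hat q}(p_G-\hat p)\,dt=\mu_W+\int\Big(\frac q{\hat q}-1\Big)(p_G-\hat p)\,dt.$$
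The last integral has mean absolute size $O(r)$, again by (11).

*The fluctuation.* Since $N_1$ has at most one jump, $E'U_{12}^2\lesssim\iint\Pi_{k^2}(z,z')^2dz\,dz'=k^2$. The degenerate part in the Hoeffding decomposition of $\bar U$ thus has standard deviation $\lesssim k/n\le r$. The two first-order projections are
$$U^{(1)}=\int\frac{\Pi_{k^2}(af)-\hat a\,\Pi_{k^2}f}{\hat f}\,dN,\qquad U^{(2)}=\int\{\Psi\,\Pi_{k^2}w-R\,\Pi_{k^2}(w\hat a)\}\,dt.$$
By (9) and (10), $E(U^{(1)})^2\lesssim r$.

To handle $U^{(2)}$, note that $\int\Psi g\,dt=\int\zeta(u)T_ug\,du$ and $\int Rg\,dt=T_{C\wedge1}g$. Because the conditional density of $C$ is at most $B$,
$$E'(T_{C\wedge1}g)^2\le B\int_0^1E'(T_ug)^2du+E'(Tg)^2.$$
By (C2), removing the two projections from $U^{(2)}$ causes a mean squared error $\lesssim r^2$. By (10), $U^{(2)}$ then differs from
$$\int\lambda(\Psi-aR)\,dt=\int\zeta\Lambda\,dt-\int aR\lambda\,dt$$
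by a term of mean square $O(r)$.

The linear part of (2) is the centered fold average of
$$\hat\phi=\int\zeta(1-\hat\Lambda)\,dt+\int\hat a\,dN+U^{(1)}+U^{(2)}.$$
We have shown that $\hat\phi$ differs from $\int\zeta(1+\Lambda-\hat\Lambda)\,dt+\int a\,dM$ by a term of mean square $O(r)$. By (11), $E\int(\zeta-\zeta_0)^2dt\lesssim r$. Jensen's inequality then gives $E\|a-a_0\|^2\lesssim r$. Consequently $E(\hat\phi-\phi)^2\lesssim r$.

Since $E\phi=0$, the centered fold average of $\hat\phi$ differs from $\mathbb E_5\phi_i$ by a term of mean absolute size $\lesssim(r/n)^{1/2}\le r$. Averaging over the rotations proves the first bound in (4).

*The variance.* Given $(Y,Z,\delta^*)$, the process $M$ is a martingale. It has no jump before $t$ on $\{C\ge t\}$. Hence, for bounded $g$,
$$E\Big\{\zeta_0(t)\int_0^1g\,dM\Big\}=-E\{\zeta_0(t)T_t(g\lambda)\}.$$
Integration over $t$ gives $E\{\Psi_0(0)\int g\,dM\}=-E\int ga_0\,dN$. Also $E(\int g\,dM)^2=E\int g^2dN$. These identities prove (5) and show that
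$$\sigma^2=E\Psi_0(0)^2-E\int a_0^2\,dN.$$
The second bound in (4) follows from boundedness and the mean square bounds on $\zeta-\zeta_0$ and $\hat a-a_0$.

Finally, $|\phi|\lesssim1$. Part (a) follows by inserting the stated $k$ into (4). In part (b), $r=o(n^{-1/2})$, and the conclusion follows from (4) and the Berry–Esseen theorem. ∎

### A.5 Proof of Theorem 4

Constants may now depend on $B$ and $d$. Every law in $\mathcal P(P_0)$ satisfies (C1)–(C2) with $B^2$ in place of $B$. Theorem 3(a) therefore gives the upper bound, after discarding at most four subjects. For $n<10$ the upper bound is trivial.

*The term $n^{-1/2}$.* Take $s=1/2$, $\lambda=0$ and $\delta^*\equiv1$. Consider the two laws with densities $1\pm D/(4n^{1/2})$ relative to $P_0$. Their mean TIRs differ by $E_0V/(2n^{1/2})\ge1/(2Bn^{1/2})$. Their chi-squared divergence is at most $1/(3n)$. Le Cam's two-point bound gives $\mathcal R_n\gtrsim n^{-1/2}$.

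*The other two terms.* Let $\vartheta\in(0,1]$ solve $(\vartheta+K^{-1})\vartheta^Q=n^{-2}$. Then
$$(\vartheta+K^{-1})^{1/2}\ge\max\{n^{-1/(1+Q)},K^{-1/2}\}.\tag{12}$$
Let $\Delta$ be the smallest multiple of $1/K$ that is at least $\vartheta$, with $\Delta=\vartheta$ if $K=\infty$. Thus $(\vartheta+K^{-1})/2\le\Delta\le\vartheta+K^{-1}$.

Divide $[0,1/2]$ into at most $3/\Delta$ consecutive intervals of length $\Delta$, the last possibly shorter. Divide coordinate $j$ of the covariate space into $b_j=\lceil\vartheta^{-H_j}\rceil$ equal bins. By (C1), every resulting cell in time and space has $\nu$-measure at most $B\Delta\vartheta^Q\le B/n^2$.

Let $\mathbf W$ be the vector of times that the path spends in these cells, and let $|\mathbf W|$ be its Euclidean norm. Take $v=\mathbf W/|\mathbf W|$. Let $u(t,z)$ be the coordinate vector of the cell containing $(t,z)$, with $u=0$ for $t>1/2$. The unit kernel $\Gamma=v\cdot u$ satisfies
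$$\|\Gamma\|_0^2\le B/n^2,\qquad L(\Gamma)=E_0(V|\mathbf W|).$$
Applying Lemma 1 to $\Gamma/B^{1/2}$ gives $\mathcal R_n\gtrsim E_0(V|\mathbf W|)$.

It remains to bound $|\mathbf W|$ below. Let $\bar t$ be the left endpoint of the time interval containing $t$. The last grid point at or before $t$ lies within $\vartheta$ of $\bar t$. Condition (C3)(i) thus gives
$$b_jE_0|Z^{(j)}(t)-Z^{(j)}(\bar t)|\le2B.$$
Let $m=\lceil8dB^2\rceil$, and call $t$ *good* if $b_j|Z^{(j)}(t)-Z^{(j)}(\bar t)|\le m$ for all $j$. The expected amount of time in $[0,1/2]$ that is not good is at most $dB/m$. With probability at least $1-1/(2B)$, the good times therefore have measure at least $1/4$.

The good times are spent in at most $(3/\Delta)(2m+1)^d$ cells. On this event, the Cauchy–Schwarz inequality gives $|\mathbf W|\gtrsim\Delta^{1/2}$. Since $V\le1$ and $E_0V\ge1/B$, we obtain $E_0(V|\mathbf W|)\gtrsim\Delta^{1/2}$. Inequality (12) completes the proof. ∎

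### A.6 Proof of Proposition 1

Constants here depend on $c_0$, $d$ and the $H_j$. Each $Z(t)$ is uniform on $[0,1]^d$, so (C1) holds.

Suppose $\Pi_kg=0$, and expand
$$g\{t,F(x)\}=\sum_{m\in\mathbb Z^d}g_m(t)e^{\mathrm i\pi m\cdot x},\qquad\sum_m\int|g_m|^2dt=\|g\|^2.$$
For $A\ge1$, at most $2^dA^Q$ cosine functions have $|m|_H\le A$. Thus $g_m=0$ unless $|m|_H\ge(k/2^d)^{1/Q}$.

Average first over $X_0$, and then bound the characteristic function of the increment of $S$ by one. This gives
$$\big|E[g\{t,Z(t)\}g\{t',Z(t')\}]\big|\le\sum_m|g_m(t)|\,|g_m(t')|\exp\Big(-\frac{\pi^2c_0}2\sum_jm_j^2|t_K-t_K'|^{2H_j}\Big).$$
Keep only the coordinate that attains $|m|_H$. The integral of the exponential over $t'$ is then $\lesssim|m|_H^{-1}+K^{-1}$, where $K^{-1}$ accounts for $t'_K=t_K$. Using $2|g_m(t)g_m(t')|\le|g_m(t)|^2+|g_m(t')|^2$ and integrating over $(t,t')$ proves (C2).

For the second assertion, (C3)(i) holds because $F$ is Lipschitz. Fractional Brownian motion has conditional full support (Guasoni, Rásonyi and Schachermayer, 2008). That is, given its past, its future falls with positive probability in every uniform neighborhood of every continuous path starting at the current value. For $K=\infty$, the time spent in $G$ after $1/2$ can therefore be close to $0$ or close to $1/2$, each with positive conditional probability. Hence $E(V_{1/2})>0$.

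As $K\to\infty$, the TIR of the sampled path converges in $L^2$ to that of the continuous path. The sampled history up to $1/2$ is contained in the continuous history. Thus $E(V_{1/2})$ stays bounded away from zero for all large $K$, which proves (C3)(ii). ∎

## References

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Annals of Statistics* **10**, 1100–1120.

Berman, S. M. (1969). Local times and sample function properties of stationary Gaussian processes. *Transactions of the American Mathematical Society* **137**, 277–299.

Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* **8**, 1–14.

Catellier, R. and Gubinelli, M. (2016). Averaging along irregular curves and regularisation of ODEs. *Stochastic Processes and their Applications* **126**, 2323–2366.

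Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences* **39**, 42–47.

Geman, D. and Horowitz, J. (1980). Occupation densities. *Annals of Probability* **8**, 1–67.

Guasoni, P., Rásonyi, M. and Schachermayer, W. (2008). Consistent price systems and face-lifting pricing under transaction costs. *Annals of Applied Probability* **18**, 491–520.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Nielsen, J. P. and Linton, O. B. (1995). Kernel estimation in a nonparametric marker dependent hazard model. *Annals of Statistics* **23**, 1735–1748.

Price, R. (1958). A useful theorem for nonlinear devices having Gaussian inputs. *IRE Transactions on Information Theory* **4**, 69–72.

Robins, J. M., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Annals of Statistics* **45**, 1951–1987.

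Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* **16**, 285–319.

Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues*, 297–331. Birkhäuser.

Robins, J. M., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* **3**, 1305–1321.

Ryalen, P. C., Stensrud, M. J. and Røysland, K. (2019). The additive hazard estimator is consistent for continuous-time marginal structural models. *Lifetime Data Analysis* **25**, 611–638.

Rytgaard, H. C., Gerds, T. A. and van der Laan, M. J. (2022). Continuous-time targeted minimum loss-based estimation of intervention-specific mean outcomes. *Annals of Statistics* **50**, 2469–2491.

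Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yu, Q., Umpierrez, G. E. and Peng, L. (2024). Time-in-range analyses of functional data subject to missing with applications to inpatient continuous glucose monitoring. arXiv:2410.03091.

Yu, Q., Umpierrez, G. E. and Peng, L. (2026). Prediction of time-in-range from time-series data with missingness: an application to inpatient continuous glucose monitoring. arXiv:2612.19365.
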